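# Any Bottleneck Suffices: Identifiability of Overparameterized Additive Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability guarantees for additive decoders assume that the learned code has exactly the dimension of the true latent vector. Object-centric models, however, are trained with more slots, and wider slots, than the scene needs. We remove this assumption. For a generic additive ground truth, every sufficiently smooth additive autoencoder that reconstructs exactly stores each object whole in a single slot, locally on a dense open set, as soon as the code has fewer dimensions than the observation. We determine exactly which architectures have this property. When slots and objects have the same size, this gives disentanglement with an unknown number of objects. We also prove the same conclusion under an explicit rank condition on derivatives, whose order depends only on the number $s$ of surplus dimensions. The case $s=0$ recovers the main theorem of Lachapelle et al. (2023). For scalar slots, the optimal order is exactly $\binom{s+2}{2}+1$.

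## 1 Introduction

Object-centric autoencoders divide their code into slots, and training by reconstruction often places each object in one slot [5]. Lachapelle, Mahajan, Mitliagkas and Lacoste-Julien [1] explained this for *additive* decoders. Their main theorem shows that exact reconstruction forces local disentanglement when the first and second derivatives of the true object decoders are linearly independent. It requires an invertible learned decoder with the true latent dimension and the true block structure.

In practice these are unknown, and the code is chosen too large. Brady et al. [2] point out this gap between identifiability theory and successful models. The gap is real: one extra slot makes the theorem of [1] false. The decoder $f(z)=(z_1,z_1^2,z_2,z_2^2)$ satisfies its hypotheses. Yet the three slots $z_2$, $z_1+z_2$ and $z_1-z_2$ reconstruct $f$ additively, because
$$z_1=(z_1+z_2)-z_2,\qquad z_1^2=\tfrac12(z_1+z_2)^2+\tfrac12(z_1-z_2)^2-z_2^2 ,$$
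and none of them determines $z_1$. We show that such failures are exceptional until the code is as large as the image itself.

### 1.1 Contributions

Our first contribution is the exact range of architectures that cannot split an object. Let $d_z$ and $d_x$ be the latent and observed dimensions, and let the slots have widths $w_1,\dots,w_L$. A generic object must be stored whole in some slot if
$$\sum_{j=1}^L\min(w_j,\,d_z-1)<d_x$$
(Theorem 1). For every other architecture this fails, even with linear autoencoders (Proposition 2). In particular, any code of dimension less than $d_x$ is covered. Neither decoder has to be injective, and genericity is required only of the object in question.

Our second contribution replaces genericity by linear independence of derivatives up to an explicit order (Theorem 2). Without surplus dimensions the order is two, and we recover [1, Theorem 1]. The order is optimal for scalar slots, and for wider slots it must grow faster than any polynomial in the surplus (Proposition 3).

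Finally, we show how pruning slots recovers the number of objects and a disentangled code (Corollary 2).

**Notation.** We write $[n]=\{1,\dots,n\}$, and $z_B$ for the coordinates of $z$ indexed by $B$. The Jacobian of $u$ is $Du$, and its columns indexed by $B$ form $D_Bu$. The set of multi-indices supported in $B$ is $\mathbb N^B$.

## 2 Background & Literature review

**Identifiability from decoder structure.** Brady et al. [2] treat decoders in which each pixel depends on one slot. Interaction asymmetry [3] extends this work and [1] to low-order interactions between slots. Matthes et al. [4] weaken the rank conditions further. They allow decoders that are only locally invertible, and fewer slots than objects. In all four works the learned and true latent dimensions agree, and the proofs study the change of coordinates between the two codes. With a larger code there is no such change of coordinates. To our knowledge, no earlier guarantee for additive decoders covers this case. Our results do not subsume those of [2–4], whose hypotheses at matched dimension are different.

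**Web geometry.** Identities of the form $\sum_j\gamma_j(u_j)=0$ are known as abelian relations; see [7], and [8] for recent work. We borrow three classical tools, all presented in [7]: Abel's elimination method [6], the Bol–Chern count of abelian relations, and Abel's addition theorem. Theorem 2 and Proposition 3(a) adapt them to our setting.

**Superpositions.** Ostrowski [9] showed that analytic superpositions of functions of fewer variables satisfy algebraic differential equations. Filom et al. [10] derive such equations for neural networks. The classical argument counts Taylor coefficients. That count is unavailable here, since the encoder and the slot decoders may have more variables than the object. We instead linearize the reconstruction identity with Kähler differentials, a technique of Johnson [11] and Ax [12]. The bottleneck lets us cancel the variation of the encoder, and Abel's method applies to what remains.

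## 3 Overparameterized additive decoders for disentanglement

**Assumption 1 (Data-generating process).** Let $\mathcal B$ be a partition of $[d_z]$, whose blocks we call *objects*. Observations are $x=f(z)=\sum_{B\in\mathcal B}f^{(B)}(z_B)\in\mathbb R^{d_x}$. The support of $z$ has nonempty interior $\mathcal Z$.

**Objective.** The learner chooses an *architecture*, that is, slot widths $w_1,\dots,w_L\ge1$. It trains encoders $\hat g_j:\mathbb R^{d_x}\to\mathbb R^{w_j}$ and a decoder $\hat f(\hat z)=\sum_j\hat f^{(j)}(\hat z_j)$. Put $u_j=\hat g_j\circ f$ and $u=(u_1,\dots,u_L)$. For continuous maps, zero expected reconstruction error gives
$$\sum_{B\in\mathcal B}f^{(B)}(z_B)=\sum_{j=1}^L\hat f^{(j)}(u_j(z))\qquad\text{for all }z\in\mathcal Z.\tag{1}$$
An *exact $C^r$ model* is a solution of (1) in which all $f^{(B)}$, $\hat f^{(j)}$ and $u_j$ are $C^r$. Our proofs use only (1), so they also apply on any open subset of $\mathcal Z$.

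The *dimension*, *surplus* and *capacity* of the architecture are
$$\hat d_z=\sum_jw_j,\qquad s=\hat d_z-d_z,\qquad \kappa=\sum_j\min(w_j,d_z-1)\le\hat d_z .$$

### 3.1 Identifiability analysis

Let $E_j(z)$ be the row space of $Du_j(z)$, and let $E_B$ be the span of the covectors $dz_i$, $i\in B$. Call $z$ *regular* if every $Du_j$ has constant rank near $z$. Regular points form a dense open set. This set has full measure if $u$ is analytic, and it is all of $\mathcal Z$ if $Du$ is everywhere invertible.

**Definition 1 (Keeping an object whole).** Slot $j$ *captures* $B$ at $z$ if $E_B\subseteq E_j(z)$. A model *keeps $B$ whole* if, at every regular point, some slot captures $B$.

If slot $j$ captures $B$ near a regular point, then $z_B$ is locally a function of $u_j$ alone (Lemma 1). The next statement links this notion to the local disentanglement of [1].

**Proposition 1 (Whole objects and disentanglement).** *Suppose each object $B$ is captured at $z$ by a slot $\pi(B)$.*

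*(a) If $w_j<|B|+|B'|$ for all $j$ and all $B\ne B'$, then $\pi$ is injective.*

*(b) Suppose that all objects and slots have the same size, or that $s=0$ and $L=|\mathcal B|$. Then $\pi$ is injective, $D_Bu_{\pi(B)}(z)$ is invertible, and $D_{B^c}u_{\pi(B)}(z)=0$.*

*Proof.* The spaces $E_B$ are independent, so $\sum_{B:\pi(B)=j}|B|\le\dim E_j(z)\le w_j$. This gives (a) and the first case of (b). If $s=0$, summing over $j$ shows that all these inequalities are equalities. Then $\pi$ is onto, hence bijective when $L=|\mathcal B|$, and $E_{\pi(B)}(z)=E_B$. ∎

We now state the main result. Its genericity assumption is spelled out afterwards.

**Theorem 1 (Any bottleneck keeps generic objects whole).** *Fix $d_z$, an object $B$, and an architecture of capacity $\kappa$. There exist an integer $r$ and a nonzero polynomial $Q$, in the partial derivatives of order at most $r$ of a map $\mathbb R^{|B|}\to\mathbb R^{\kappa+1}$, with the following property. If $d_x>\kappa$ and Assumptions 1 and 2 hold, then every exact $C^r$ model keeps $B$ whole.*

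The proof is in Appendix A.2. The condition on the architecture cannot be relaxed.

**Proposition 2 (The threshold is exact).** *Suppose $\kappa\ge d_x$. For every $C^1$ immersion $f$ and every $z^0\in\mathcal Z$, there is an exact model with linear encoder and decoder for which $z^0$ is regular and no slot captures any object near $z^0$.*

**Genericity.** The hypothesis of [1] asks that a determinant of derivatives be nonzero on some set of pixels. Ours has the same form, with $Q$ in place of the determinant.

**Assumption 2 (Generic object).** For every $z$ in a dense subset of $\mathcal Z$, there is a set $I$ of $\kappa+1$ pixels such that $Q$ is nonzero at the derivatives of $f_I^{(B)}$ at $z_B$.

The set $I$ may move with the object. Nothing is asked of the other objects, which may share the decoder $f^{(B)}$.

**Example 1 (Almost every decoder is generic).** Let $d_x>\kappa$. Add to any $C^r$ decoder $f^{(B)}$ a polynomial map of degree at most $r$. At a fixed point, the derivatives up to order $r$ are a bijective affine function of the added coefficients, so $Q\ne0$ there for almost every choice. Applying this on a countable dense set shows that Assumption 2 holds for almost every perturbation. Only finitely many architectures have $\hat d_z<d_x$. Taking $r$ large enough, almost every perturbation therefore works for all of them at once.

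**Example 2 (Some smoothness is necessary).** Kolmogorov's theorem [13] gives continuous functions $u_1,\dots,u_{2d_z+1}$ on a cube such that every continuous $f$ is a sum of continuous functions of the individual $u_j$. If $f$ is injective, these slots come from a continuous encoder. A continuous scalar cannot determine an object of size at least two on an open set. So for $d_x>2d_z+1$, Theorem 1 has no analogue for merely continuous models.

**Masked decoders.** Slot Attention [5] combines its slots through softmax masks. Theorem 1 extends to such decoders when $d_x>\kappa$, with genericity imposed on the colors and mask of the object (Appendix A.3).

#### 3.1.1 An explicit condition

The polynomial $Q$ is computable, but we have no formula for it. With more pixels, a rank condition can be used instead.

**Assumption 3 (Sufficient nonlinearity of order $p$).** At every $z\in\mathcal Z$, the vectors $\partial^\alpha f^{(B)}(z_B)$, for $B\in\mathcal B$, $\alpha\in\mathbb N^B$ and $1\le|\alpha|\le p$, are linearly independent.

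For $p=2$ this is the sufficient nonlinearity assumption of [1].

**Theorem 2 (Higher-order nonlinearity compensates for surplus).** *Let $s\ge0$ and*
$$p=\begin{cases}\binom{s+2}{2}+1&\text{if all slots are scalar,}\\[2pt] 2^{\,2^{2s+1}-1}&\text{otherwise.}\end{cases}$$
*Under Assumptions 1 and 3, every exact $C^p$ model keeps every object whole.*

Both formulas give $p=2$ at $s=0$. Under the hypotheses of [1, Theorem 1], the map $u=\hat f^{-1}\circ f$ is $C^2$ with invertible Jacobian, so all points are regular. Theorem 2 and Proposition 1(b) show that $Du$ is a block-permutation matrix on $\mathcal Z$. By continuity the same holds on the closure of $\mathcal Z$, which is the training support in [1]. Inverting $Du$ gives their conclusion.

**Example 3 (Two moving balls).** Take two Gaussian blobs with linearly independent colors, moving vertically in a $64\times64$ image. The $k$th derivative of a blob with respect to its height is the blob times a polynomial of degree exactly $k$ in the row index. Hence Assumption 3 holds up to order 63. Theorem 2 then covers any number of scalar slots from 2 to 11, whereas [1] requires exactly 2.

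**Proposition 3 (The order must grow).** *In each case below there is a smooth exact model that satisfies Assumption 3 at order $p$, and in which some object is nowhere captured.*

*(a) Scalar objects and slots, any $d_z\ge2$, any $s\ge0$, and $p=\binom{s+2}{2}$.*

*(b) Slots of any width $w\ge1$, with $s=w^2-1$ and $p=\binom{2w}{w}-1$.*

#### 3.1.2 From local to global disentanglement

In general, the slot that captures an object may depend on the point. For analytic models, one slot serves throughout.

**Corollary 1.** *Suppose that Theorem 1 applies to every object, or that Theorem 2 applies. Suppose also that $\mathcal Z$ is convex, $u$ is analytic, and all objects and slots have the same size. Then there are an injective map $\pi:\mathcal B\to[L]$ and analytic maps $h_B$, with $Dh_B$ invertible almost everywhere, such that $u_{\pi(B)}(z)=h_B(z_B)$ on all of $\mathcal Z$.*

### 3.2 Pruning surplus slots

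Call a set $J\subseteq[L]$ *sufficient at $z$* if, near $z$, the slots $(u_j)_{j\in J}$ reconstruct $f$ with some additive decoder of the required smoothness. The encoder is kept fixed.

**Corollary 2.** *Suppose that Theorem 1 applies to every object, or that Theorem 2 applies. For $z$ in a dense open set, $J$ is sufficient at $z$ if and only if every object is captured at $z$ by a slot in $J$. If all objects and slots have the same size, every minimal sufficient set has exactly $|\mathcal B|$ slots, and each of them is locally an invertible function of a different object.*

Thus keeping objects whole is exactly the local constraint that reconstruction places on the encoder. With equal sizes, discarding slots for as long as the decoder can be refitted reveals the number of objects and a disentangled code.

## 4 Conclusion

Additive decoders do not need the true latent dimension in order to identify objects. For generic objects the exact requirement is $\kappa<d_x$, and explicit rank conditions cover any fixed surplus. As in [1], reconstruction is assumed exact. We do not extend the extrapolation guarantee of [1], and we report no experiments. The least smoothness needed in Theorem 1 and the optimal order for wide slots in Theorem 2 are not determined here.

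## References

[1] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. NeurIPS 2023.

[2] J. Brady, R. S. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen, W. Brendel. Provably learning object-centric representations. ICML 2023.

[3] J. Brady, J. von Kügelgen, S. Lachapelle, S. Buchholz, T. Kipf, W. Brendel. Interaction asymmetry: a general principle for learning composable abstractions. arXiv:2411.07784.

[4] S. Matthes, Z. Han, H. Shen. Mechanistic independence: a principle for identifiable disentangled representations. arXiv:2509.22196.

[5] F. Locatello et al. Object-centric learning with Slot Attention. NeurIPS 2020.

[6] N. H. Abel. Méthode générale pour trouver des fonctions d'une seule quantité variable lorsqu'une propriété de ces fonctions est exprimée par une équation entre deux variables. 1823.

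[7] J. V. Pereira, L. Pirio. An invitation to web geometry. arXiv:1107.0595.

[8] G. Fazoli, J. V. Pereira. Abelian relations are Liouvillian. arXiv:2609.21007.

[9] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. Math. Z. 8, 1920.

[10] K. Filom, K. P. Kording, R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859.

[11] J. Johnson. Kähler differentials and differential algebra. Ann. of Math. 89, 1969.

[12] J. Ax. On Schanuel's conjectures. Ann. of Math. 93, 1971.

[13] A. N. Kolmogorov. On the representation of continuous functions of several variables by superpositions of continuous functions of one variable and addition. Dokl. Akad. Nauk SSSR 114, 1957.

[14] A. Shamir. How to share a secret. Comm. ACM 22, 1979.

[15] D. Eisenbud. Commutative Algebra with a View Toward Algebraic Geometry. Springer, 1995.

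## Appendix A: Identifiability Analysis

Throughout, $n=d_z$. To *shrink* an open set means to pass to a nonempty open subset.

### A.1 Useful definitions and lemmas

The first lemma collects standard consequences of the semicontinuity of rank and the constant rank theorem.

**Lemma 1.**

*(a) A continuous matrix function has locally constant rank on a dense open set.*

*(b) If a $C^k$ matrix function has constant rank, then a kernel vector at one point extends to a local $C^k$ kernel field. In particular, a covector outside its row space at one point stays outside nearby.*

*(c) Let $u,v$ be $C^k$ maps, $k\ge1$, where $u$ has constant rank and $\ker Du\subseteq\ker Dv$ everywhere. Then locally $v=h\circ u$ with $h$ of class $C^k$.*

**Differential fields.** A differential field is a field $K\supseteq\mathbb Q$ with commuting derivations $\partial_1,\dots,\partial_n$. Let $\mathcal D$ be the ring of operators $P=\sum_\alpha c_\alpha\partial^\alpha$ with $c_\alpha\in K$. If $P$ has order $k$, its *symbol* is $\sigma(P)=\sum_{|\alpha|=k}c_\alpha\xi^\alpha$. Symbols multiply under composition. A *vector field* is an operator $X=\sum_ia_i\partial_i$.

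Let $\Omega$ be the $K$-vector space of Kähler differentials of $K$ over $\mathbb Q$, with universal derivation $\delta:K\to\Omega$. We use two facts.

- **(K1)** Elements of $K$ that are algebraically independent over $\mathbb Q$ have $K$-linearly independent differentials [15, Theorem 16.14].
- **(K2)** $\Omega$ is a left $\mathcal D$-module under $\partial_i(a\,\delta b)=(\partial_ia)\,\delta b+a\,\delta(\partial_ib)$ [11].

The next two lemmas are versions of Abel's method that keep track of the symbol.

**Lemma 2.** *Let $X_0,\dots,X_L$ be nonzero vector fields. Suppose each $\omega_j\in\Omega$ lies in a finite-dimensional $K$-subspace stable under $X_j$. Then some $P\in\mathcal D$ annihilates every $\omega_j$ and has symbol $\prod_j\sigma(X_j)^{e_j}$, for some integers $e_j\ge0$.*

*Proof.* Let $V$ be finite-dimensional and stable under $X=\sum_l a_l\partial_l$. By the Leibniz rule, $V+\sum_i\partial_iV$ is a finite-dimensional $K$-subspace. It is stable under $X$, because
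$$X\partial_i=\partial_iX-\sum_l(\partial_ia_l)\partial_l.\tag{2}$$
Iterating, for any $\omega\in V$ and $P'\in\mathcal D$, the element $P'\omega$ lies in a finite-dimensional $X$-stable subspace. It is therefore annihilated by an operator $X^e-\sum_{i<e}c_iX^i$.

Choose such operators $P_j$, in the fields $X_j$, successively so that $P_j$ annihilates $P_{j-1}\cdots P_0\,\omega_j$. Then $P=P_L\cdots P_0$ works. ∎

**Lemma 3.** *On an open subset of a Euclidean space, let $u_1,\dots,u_L$ be $C^p$ maps with values in $\mathbb R^{\rho_1},\dots,\mathbb R^{\rho_L}$, where $\rho_j\ge1$ and $p\ge2^{\,2^{\rho_2+\dots+\rho_L}-1}$. Let $X_j$ be nowhere vanishing $C^{p-1}$ vector fields with $X_ju_j=0$. After shrinking, there is a linear differential operator $P$ such that:*

- *$P$ has order between $1$ and $p$, continuous coefficients, and no term of order zero;*
- *$\sigma(P)=\prod_j\sigma(X_j)^{e_j}$ for some integers $e_j\ge0$;*
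- *$P(\gamma\circ u_j)=0$ for every $j$ and every $C^p$ function $\gamma$.*

*Proof.* Put $k_1=1$ and $k_j=(2k_{j-1})^{\rho_j}$. Then $1+\log_2k_j\le2^{\rho_j}(1+\log_2k_{j-1})$, so all $k_j\le p$. We construct $P_j$ that handles $u_1,\dots,u_j$, has some order $k\le k_j$, and has $C^{p-k}$ coefficients. Start with $P_1=X_1$.

Let $P_{j-1}$ have order $k$. By the chain rule,
$$P_{j-1}(\gamma\circ u_j)=\sum_{1\le|\beta|\le k}b_\beta\cdot(\partial^\beta\gamma)\circ u_j .$$
The vector $b=(b_\beta)$ is $C^{p-k}$ and does not depend on $\gamma$. It has $\ell\le(k+1)^{\rho_j}-1$ entries, so $k+\ell\le(2k)^{\rho_j}\le k_j$.

Let $e\le\ell$ be least such that $b,X_jb,\dots,X_j^eb$ are linearly dependent at every point. Shrink so that the first $e$ of these vectors are independent. Then $X_j^eb=\sum_{i<e}c_iX_j^ib$ with $c_i\in C^{p-k-e}$. Since $X_j$ annihilates functions of $u_j$, the operator $P_j=(X_j^e-\sum_{i<e}c_iX_j^i)P_{j-1}$ has the required properties. ∎

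### A.2 Proof of Theorem 1

Put $N=\kappa+1$. Consider unknown $N$-vectors $F,H,G_1,\dots,G_L,\nu$ and unknown vector fields $X_j=\sum_ia_{ji}\partial_i$, subject to
$$F+H=\sum_jG_j,\qquad \partial_iF=0\ \ (i\notin B),\qquad\partial_iH=0\ \ (i\in B),\tag{3}$$
$$X_jG_j=0,\qquad\sum_{i\in B}a_{ji}^2=1\qquad(j\in[L]),\tag{4}$$
$$\nu\cdot\partial_iG_j=0\quad(i\in[n],\,j\in[L]),\qquad\nu\cdot\nu=1.\tag{5}$$
Here $F$ stands for the object, $H$ for the rest of the scene, and $G_j$ for the output of slot $j$. Equation (4) will hold when no slot captures $B$, and (5) will come from the bottleneck.

**Step 1 - Algebraic dependence.** *For any solution of (3)–(5) in a differential field $K$, the elements $\partial^\alpha F_k$, with $\alpha\in\mathbb N^B$ and $k\in[N]$, are algebraically dependent over $\mathbb Q$.*

For $j\in[L]$, define
$$W_j=\{\mu\in K^N:\mu\cdot\partial_iG_j=0\text{ for all }i\},\qquad V_j=\{\mu\cdot\delta G_j:\mu\in W_j\}\subseteq\Omega .$$
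We claim that the finite-dimensional space $V_j$ is stable under $X_j$. Let $\mu\in W_j$. By (2) and (4),
$$(X_j\mu)\cdot\partial_iG_j=-\mu\cdot X_j\partial_iG_j=\sum_l(\partial_ia_{jl})\,\mu\cdot\partial_lG_j=0,$$
so $X_j\mu\in W_j$. Applying $\delta$ to $X_jG_j=0$ and using (K2) gives $X_j\,\delta G_j=-\sum_i(\partial_iG_j)\,\delta a_{ji}$. Therefore
$$X_j(\mu\cdot\delta G_j)=(X_j\mu)\cdot\delta G_j-\sum_i(\mu\cdot\partial_iG_j)\,\delta a_{ji}=(X_j\mu)\cdot\delta G_j\in V_j ,$$
which proves the claim. By (5), $\omega_j:=\nu\cdot\delta G_j$ lies in $V_j$.

Next fix $i_0\in B$, and put $X_0=\partial_{i_0}$ and $\omega_0=-\nu\cdot\delta H$. Since $X_0\,\delta H=0$, the span of $\delta H_1,\dots,\delta H_N$ is stable under $X_0$. It contains $\omega_0$.

By (3), $\nu\cdot\delta F=\sum_{j=0}^L\omega_j$. Lemma 2 gives an operator $P$, of some order $e$, with
$$P(\nu\cdot\delta F)=0,\qquad\sigma(P)=\prod_{j=0}^L\sigma(X_j)^{e_j}.$$
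Expand the first equation by (K2). Terms containing $\partial_iF$ with $i\notin B$ vanish, which leaves
$$\sum_{k\in[N]}\ \sum_{\alpha\in\mathbb N^B,\ |\alpha|\le e}c_{k,\alpha}\,\delta(\partial^\alpha F_k)=0,\qquad\text{where}\quad\sum_{|\alpha|=e}c_{k,\alpha}\xi^\alpha=\nu_k\,\sigma(P)\big|_{\xi_{B^c}=0}.$$
Each factor $\sigma(X_j)|_{\xi_{B^c}=0}$ is a nonzero linear form, by (4) and the choice of $i_0$. Some $\nu_k$ is nonzero by (5). The relation is therefore nontrivial, and (K1) completes the step.

**Step 2 - One polynomial for all solutions.** Let $A$ be the polynomial ring over $\mathbb Q$ in all formal derivatives of all the unknowns. Let $\mathfrak a$ be the ideal generated by the equations (3)–(5) and all their derivatives. Let $\mathcal S\subset A$ be the multiplicative set of nonzero polynomials in the variables $\partial^\alpha F_k$, $\alpha\in\mathbb N^B$. We claim that $\mathfrak a\cap\mathcal S\neq\emptyset$.

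Otherwise, some prime ideal $\mathfrak q\supseteq\mathfrak a$ is disjoint from $\mathcal S$. Let $K_0$ be the fraction field of $A/\mathfrak q$, and write a bar for reduction modulo $\mathfrak q$. Consider the Taylor map
$$T:A\to K_0[[y_1,\dots,y_n]],\qquad T(g)=\sum_\alpha\overline{\partial^\alpha g}\;\frac{y^\alpha}{\alpha!}.$$
It is a ring homomorphism by the Leibniz rule, and it carries $\partial_i$ to $\partial/\partial y_i$. It vanishes on $\mathfrak a$, because $\mathfrak a$ is closed under differentiation. It vanishes on no $g\in\mathcal S$, because the constant term $\bar g$ is nonzero. So $T$ gives a solution of (3)–(5), in the fraction field of $K_0[[y]]$, for which the $\partial^\alpha F_k$ are algebraically independent. This contradicts Step 1.

Choose $Q\in\mathfrak a\cap\mathcal S$. It is a finite combination, with coefficients in $A$, of derivatives of the equations. Choose $r\ge2$ larger than every order of differentiation in that combination. Then $Q$ vanishes on every $C^{r-1}$ real solution of (3)–(5) on an open set. Both $Q$ and $r$ depend only on $n,B,L,N$. They can be found by polynomial elimination from successively more derivatives of the equations.

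**Step 3 - A split object gives a solution.** Suppose no slot captures $B$ at some regular point. At that point, each $\ker Du_j$ contains a vector whose $B$-component is nonzero. By Lemma 1(b) and rescaling, on a neighborhood $U$ there are $C^{r-1}$ fields $X_j$ with $X_ju_j=0$ and $\sum_{i\in B}a_{ji}^2=1$. In particular, $\operatorname{rank}Du_j\le\min(w_j,n-1)$ on $U$.

By Assumption 2, we can shrink $U$ and choose a set $I$ of $N$ pixels so that $Q$ is nonzero at the derivatives of $F:=f_I^{(B)}$ throughout $U$. Put
$$H=\sum_{B'\ne B}f_I^{(B')},\qquad G_j=\hat f_I^{(j)}\circ u_j .$$
Then (3) and (4) hold.

The matrix $[DG_1\ \cdots\ DG_L]$ has $N$ rows and rank at most $\kappa<N$. Shrink $U$ so that its rank is constant. It then has a $C^{r-1}$ unit left kernel field $\nu$, which satisfies (5). By Step 2, $Q$ vanishes on $U$, a contradiction. ∎

### A.3 Extension to masked decoders

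Suppose instead that
$$f(z)=\Psi\big(F(z_B),H(z_{B^c})\big),\qquad\hat f(\hat z)=\Phi\big(\hat f^{(1)}(\hat z_1),\dots,\hat f^{(L)}(\hat z_L)\big).$$
Here $\Psi$ and $\Phi$ are fixed rational maps over $\mathbb Q$ whose denominators do not vanish on the data, and $D_F\Psi$ has rank $d_x>\kappa$. Softmax masking has this form, with $F$ listing the colors and exponentiated mask logits of the object. The rank condition holds because mask weights are positive.

*There are $r$ and a nonzero polynomial $Q$ in the derivatives of $F$ such that, if $Q\ne0$ on a dense set, every exact $C^r$ model keeps $B$ whole.*

*Proof.* Let $\nu$ have $d_x$ entries, and put
$$\mu=(D_F\Psi)^\top\nu,\qquad\mu_0=(D_H\Psi)^\top\nu,\qquad\mu_j=(D_{G_j}\Phi)^\top\nu .$$
Replace the first equation of (3) by $\Psi(F,H)=\Phi(G_1,\dots,G_L)$. Replace (5) by $\mu_j\cdot\partial_iG_j=0$ and $\mu\cdot\mu=1$. Adding one unknown for the inverse of the common denominator makes this system polynomial.

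The chain rule gives $\mu\cdot\delta F=\sum_j\mu_j\cdot\delta G_j-\mu_0\cdot\delta H$, with $\mu_j\in W_j$. Steps 1 and 2 now apply with $\omega_j=\mu_j\cdot\delta G_j$ and $\omega_0=-\mu_0\cdot\delta H$. In Step 3, choose $\nu\neq0$ in the left kernel of $[D_{G_j}\Phi\,DG_j]_{j}$, whose rank is at most $\kappa$. The rank condition gives $\mu\ne0$, so we can rescale $\nu$ to get $\mu\cdot\mu=1$. ∎

### A.4 Proof of Proposition 2

Choose integers $0\le\rho_j\le\min(w_j,n-1)$ with sum $d_x$. Let $A$ be a $d_x\times d_x$ matrix, divided into blocks $A_j$ of $\rho_j$ rows. We require that $A$ be invertible and that, for all $i$ and $j$, the rows of $A_jDf(z^0)$ together with $dz_i$ be independent.

Each requirement defines a nonempty Zariski-open set of matrices, because $Df(z^0)$ is injective and $\rho_j+1\le n$. So some $A$ meets all of them, and they persist near $z^0$. Take $\hat g_j(x)=A_jx$, padded with zeros, and decode with $A^{-1}$. Near $z^0$, each $Du_j$ has rank $\rho_j$ and $E_j$ contains no $dz_i$. ∎

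### A.5 Proof of Theorem 2

Suppose no slot captures $B$ at some regular point. A real vector space is not a finite union of proper subspaces. So there is a linear function $t$ of $z_B$ with $dt\notin E_j$ for all $j$ at that point. By Lemma 1(b), this holds on a neighborhood $U$ on which all $Du_j$ have constant rank.

Assumption 3 has two consequences. First, $f$ is an immersion, so by (1) the spaces $E_j$ span all covectors. Second, since mixed derivatives across objects vanish:

$(\ast)$ For every $z^0\in U$ and every polynomial $\gamma$, there is $\lambda\in\mathbb R^{d_x}$ such that $\lambda^\top f$ and $\gamma(t)$ have the same derivatives of orders $1,\dots,p$ at $z^0$.

**Case 1: scalar slots.** Shrink $U$ so that each pair $(u_i,u_j)$ has constant rank. By Lemma 1(c), we can locally discard constant slots and merge slots with parallel differentials. This leaves $u_1,\dots,u_{L'}$ with $L'\le n+s$. Put $u_0=t$, fix $z^0$, and subtract constants so that all $u_j(z^0)=0$. The linear forms $\theta_j=du_j(z^0)$ are nonzero, pairwise nonparallel, and spanning. Rescale the $u_j$ so that $\theta_j(\xi)=1$ for a common vector $\xi$.

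Define
$$C_k=\Big\{c\in\mathbb R^{L'+1}:\sum_{j=0}^{L'}c_j\theta_j^k=0\Big\}.$$
Then $\dim C_1=L'+1-n\le s+1$. Differentiating along $\xi$ shows that $C_{k+1}\subseteq C_k$.

Choose $\eta$ such that the numbers $\theta_j(\eta)$ are distinct, and let $\Lambda$ be the diagonal matrix with these entries. Differentiating along $\eta$ shows that $\Lambda C_{k+1}\subseteq C_k$. If $C_{k+1}=C_k\ne0$, this space is $\Lambda$-invariant and so contains a standard basis vector. That is impossible, since $\theta_j\ne0$. The dimensions thus decrease strictly until they reach zero, and
$$\sum_{k\ge1}\dim C_k\le(s+1)+s+\dots+1=\tbinom{s+2}{2}.$$

Let $R$ be the space of tuples $(\gamma_0,\dots,\gamma_{L'})$ of polynomials of degree at most $p$, without constant terms, such that $\sum_j\gamma_j(u_j(z))=o(\|z-z^0\|^p)$. If such a tuple has no terms of degree below $k$, where $k\le p$, then its coefficients of degree $k$ form a vector in $C_k$. Filtering $R$ by lowest degree gives $\dim R\le\binom{s+2}2$.

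On the other hand, by $(\ast)$, (1) and Taylor's theorem, every $\gamma_0$ occurs in some element of $R$. Hence $\dim R\ge p>\binom{s+2}2$, a contradiction.

**Case 2: arbitrary slots.** We first reduce the dimension. For a nonempty $C^p$ submanifold $M\subseteq U$, let $E_j^M$ be the row space of $D(u_j|_M)$. Call $M$ *admissible* if:

- each $E_j^M$ has constant dimension $\rho_j$;
- $\sum_j\rho_j\le\dim M+s$;
- $dt\notin E_j^M$ at every point of $M$, for every $j$.

The set $U$ is admissible. Let $M$ be admissible of least dimension $m$, and fix a point of $M$. The spaces $E_j^M$ span $T^*M$, so $L\ge2$. Let $\bar E_j$ be the image of $E_j^M$ in $T^*M/\mathbb R\,dt$. It has dimension $\rho_j$.

We claim that each $\bar E_j$ is contained in some $\bar E_i$ with $i\ne j$. Otherwise, some $\theta\in E_j^M$ lies outside $E_i^M+\mathbb R\,dt$ for every $i\neq j$. Write $\theta=d(\eta^\top u_j)$ with $\eta$ constant. The same exclusions hold nearby. Let $M'$ be a small piece of the level set of $\eta^\top u_j$ through our point, so that $T^*M'=T^*M/\mathbb R\theta$. Passing to $M'$ lowers $m$ and $\rho_j$ by one, preserves the other $\rho_i$, and keeps $dt$ outside all the row spaces. So $M'$ is admissible, contradicting minimality.

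By the claim, each maximal member of the family $(\bar E_j)$ occurs for at least two indices. The maximal members span a space of dimension $m-1$. Hence
$$2(m-1)\le\sum_j\rho_j\le m+s,$$
so $m\le s+2$ and $\sum_j\rho_j\le2s+2$.

Now work in a small chart of $M$. Discard the constant slots, and use Lemma 1(c) to replace each remaining $u_j|_M$ by $\rho_j$ of its coordinates. Choose $C^{p-1}$ fields with $X_ju_j=0$ and $X_jt=1$. After relabeling, $\rho_2+\rho_3+\cdots\le2s+1$, so Lemma 3 applies. It gives an operator $P$ of order $k$, with $1\le k\le p$, and by (1) we have $P(\lambda^\top f|_M)=0$ for every $\lambda$.

Fix $z^0$ in the domain of $P$, and apply $(\ast)$ to $\gamma(t)=(t-t(z^0))^k$. Then
$$0=P(\lambda^\top f|_M)(z^0)=k!\prod_j(X_jt)^{e_j}=k!,$$
a contradiction. ∎

### A.6 Proof of Proposition 3

Let $\psi(y)=(y,y^2,\dots,y^p)$. Both examples have the form
$$f(z)=\big(\phi(z_1),\psi(z_2),\dots,\psi(z_n)\big),$$
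where $\phi:\mathbb R\to\mathbb R^p$ is a polynomial map and the components of $\phi'$ have distinct degrees. Their Wronskian is then a nonzero polynomial, and Assumption 3 holds on any ball $\mathcal Z$ that avoids its zeros. One component of $\phi$ will be $z_1$, so an encoder can read $z$ from $x$.

**(a)** This is an instance of Abel's addition theorem. Let $d=s+3$, and let $q$ be a polynomial of degree $d$ with $d$ distinct real roots. For $(a,b)$ near zero, let $y_1,\dots,y_d$ be the roots of $R(y)=q(y)-ay-b$. Their differentials
$$dy_l=\frac{y_l\,da+db}{R'(y_l)}$$
are pairwise independent. Use $z_1=y_1$ and $z_2=y_2$ as coordinates in place of $(a,b)$.

Let the components $\phi_{ik}$ of $\phi$ satisfy $\phi_{ik}(0)=0$ and $\phi_{ik}'(y)=y^iq(y)^k$, for $i,k\ge0$ and $i+k\le d-3$. There are $\binom{s+2}2=p$ of them, and the degrees $i+kd$ are distinct. By Lagrange interpolation, $\sum_lg(y_l)/R'(y_l)=0$ whenever $\deg g\le d-2$. Therefore
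$$\sum_l d\big(\phi_{ik}(y_l)\big)=\sum_l\frac{y_l^i(ay_l+b)^k(y_l\,da+db)}{R'(y_l)}=0 .$$
It follows that $\phi(z_1)=\text{const}-\phi(z_2)-\sum_{l\ge3}\phi(y_l)$. The $n+s$ scalar slots $z_2,\dots,z_n,y_3,\dots,y_d$ thus reconstruct $f$ additively. None has differential parallel to $dz_1$.

**(b)** This construction imitates Shamir's secret sharing [14], with the other objects serving as the mask. Let $n=w+1$ and $z=(t,y)$ with $y\in\mathbb R^w$. Put
$$q(t)=\big(t,\,t^{w+1},\dots,t^{(w+1)^{w-1}}\big),\qquad\phi(t)=\big(q(t)^\beta\big)_{1\le|\beta|\le w}.$$
The components of $\phi$ are $\binom{2w}w-1=p$ distinct positive powers of $t$. Take the slots $u_j=y+(j-1)q(t)$ for $j\in[w+1]$, so that $s=w^2-1$.

The expression $(y+\tau q(t))^\beta$ is a polynomial in $\tau$ of degree at most $w$, whose coefficient of $\tau^{|\beta|}$ is $q(t)^\beta$. Interpolating at $\tau=0,\dots,w$ writes $q(t)^\beta$ as a fixed linear combination of the monomials $u_j^\beta$. The slot $u_1=y$ renders the remaining coordinates of $f$. No slot captures $t$, since $(1,-(j-1)q'(t))\in\ker Du_j$. ∎

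### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* At each regular point, some assignment $\pi$ satisfies Proposition 1(b). There are finitely many assignments, so one of them works on a set of positive measure. By analyticity, $D_{B^c}u_{\pi(B)}=0$ on all of $\mathcal Z$, and $\det D_Bu_{\pi(B)}\ne0$ almost everywhere. The slices of $\mathcal Z$ with $z_B$ fixed are convex, so $u_{\pi(B)}$ depends only on $z_B$. ∎

*Corollary 2.* By Lemma 1(a), all the dimensions $\dim E_j$ and $\dim(E_j+E_B)$ are locally constant on a dense open set. Let $z$ belong to it.

If $J$ is sufficient, replace the slots outside $J$ by constants. This gives an exact model near $z$ with the same architecture, and $z$ is regular for it. By Theorem 1 or 2, each object is captured at $z$, necessarily by a slot in $J$.

Conversely, suppose $\pi(B)\in J$ captures $B$ at $z$, and hence near $z$. By Lemma 1(c), locally $z_B=v_B(u_{\pi(B)})$ for some map $v_B$ as smooth as $u$. The slot decoders $\sum_{B:\pi(B)=j}f^{(B)}\circ v_B$ then reconstruct $f$, so $J$ is sufficient.

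The last statement follows from this equivalence and Proposition 1(b). ∎
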